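# Single-valuedness of the implicit step of Tseng's extragradient methods in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tseng-type methods of Khammahawong, Kumam, Chaipunya and Plubtieng replace the projection onto the feasible set by an implicit inequality involving parallel transport. We ask when this inequality determines a point. For an Hadamard manifold of finite dimension at least two, we prove that it has exactly one solution for every base point in the manifold, every tangent vector and every nonempty intersection of two closed balls if and only if the manifold is Euclidean or a rank-one symmetric space. In these spaces uniqueness extends to all horospherically convex sets, and the step is obtained by doubling a proximal step for a Killing field. In every nonflat Hadamard manifold, uniqueness fails on some compact convex set, even with a feasible base point, a strongly monotone field and an arbitrarily small product of step size and Lipschitz constant.

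**MSC:** 47J20; 53C24; 53C35; 65K15; 90C33

**Keywords:** Hadamard manifold; Horospherical convexity; Parallel transport; Rank-one symmetric space; Tseng's extragradient method

## 1 Introduction

Variational inequalities go back to Stampacchia [1] and give a common language for optimality conditions and equilibrium models. For a closed convex subset $K$ of a Hilbert space and an operator $T$, the problem asks for $x^*\in K$ with $\langle Tx^*,q-x^*\rangle\ge0$ for all $q\in K$. Tseng's method [2] treats it with one projection per iteration:
$$y_n=\pi_K(x_n-\mu Tx_n),\qquad x_{n+1}=y_n-\mu(Ty_n-Tx_n).$$
The pseudomonotone case is analyzed in [3].

Németh [4] formulated the problem on an Hadamard manifold $M$, where it reads
$$\langle Tx^*,\exp_{x^*}^{-1}q\rangle\ge0,\quad\forall q\in K. \tag{1}$$
Li et al. [5] studied the proximal point method in this setting, Tang and Huang [6] studied Korpelevich's method, and Chen et al. [7] studied Tseng's method. Khammahawong et al. [8] proposed three further Tseng-type algorithms. Given $x=x_n$ and a step size $\mu$, all three compute a point $y=y_n\in K$ such that
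$$\Big\langle P_{y,x}Tx-\frac1\mu\exp_y^{-1}x,\ \exp_y^{-1}q\Big\rangle\ge0,\quad\forall q\in K, \tag{2}$$
where $P_{y,x}$ is parallel transport. They then set $x_{n+1}=\exp_y\mu(P_{y,x}Tx-Ty)$.

In Euclidean space, (2) characterizes $\pi_K(x-\mu Tx)$. On a manifold it is a proximal step for the field $y\mapsto P_{y,x}Tx$. Proximal steps for monotone fields are single-valued [5], but this field need not be monotone. Kristály et al. [9] and Wang et al. [10] showed that other Euclidean properties of such linearizations are lost under curvature. This raises a question that does not seem to have been considered: *when does (2) determine $y$?*

Our main result, Theorem 2, answers it for ball constraints. Let $\dim M\ge2$, and let $x\in M$ and the vector $\mu Tx$ be arbitrary. Then (2) is uniquely solvable on every nonempty intersection of two closed balls exactly when $M$ is Euclidean or a real, complex, quaternionic or octonionic hyperbolic space. No homogeneity, compact quotient or lower curvature bound is assumed. For surfaces and for symmetric spaces, one ball suffices as a test. Theorem 3 shows that uniqueness on all closed convex sets forces flatness, and that neither conclusion is changed by requiring $\mu\Gamma$ to be small, where $\Gamma$ is the Lipschitz constant of $T$ (three balls are then used in place of two).

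The positive result covers all horospherically convex sets, a class used in optimization by Lewis et al. [11] and Criscitiello and Kim [12]. It rests on the fact, proved below, that in rank one the midpoints between a fixed point and the points of a ball form a convex set. In real hyperbolic space this reflects the classical relation between the Klein and Poincaré models. For the converse we show that uniqueness forces opposite horospheres to have the same shape operator. Deducing symmetry from such an identity is a familiar kind of argument; compare [13] for small spheres and [14] for the mean curvature of horospheres.

Section 2 collects the geometric facts we need. Section 3 contains the theorems and their proofs. Section 4 gives examples, and Sect. 5 records what remains open.

## 2 Preliminaries

Throughout, $M$ is a smooth Hadamard manifold of finite dimension at least two, and convex means geodesic convex. We write $[x,y]$ for the geodesic segment, $P_{y,x}:T_xM\to T_yM$ for parallel transport along it, and $B(p,\rho)$ for a closed ball. The sign of the curvature tensor is such that $\langle R(\zeta,u)u,\zeta\rangle$ is the sectional curvature for orthonormal $u,\zeta$.

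We use the following standard facts [15]. The map $\exp_x^{-1}$ is a 1-Lipschitz diffeomorphism. The function $\frac12d^2(\cdot,x)$ has gradient $-\exp_y^{-1}x=P_{y,x}\exp_x^{-1}y$ at $y$, and its Hessian is at least the identity. The distance to a closed convex set is a convex function.

**Proposition 1** ([15]) *For all $x,y,z\in M$,*
$$d^2(y,z)\le\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle+\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle. \tag{3}$$

**Proposition 2** ([4]) *If $K$ is nonempty, compact and convex and $T$ is continuous on $K$, then (1) has a solution.*

**Definition 1** A vector field $T$ is *$\Gamma$-Lipschitz* on $K$ if $\|P_{x,y}Ty-Tx\|\le\Gamma d(x,y)$ for $x,y\in K$. It is *strongly monotone* on $K$ if, for some $b>0$,
$$\langle Tx,\exp_x^{-1}y\rangle+\langle Ty,\exp_y^{-1}x\rangle\le-b\,d^2(x,y),\quad\forall x,y\in K.$$

**Definition 2** The *Busemann function* of a unit-speed ray $\omega$ is $\lim_{t\to\infty}(d(\cdot,\omega(t))-t)$. Its sublevel sets are *closed horoballs*. A nonempty intersection of closed balls and closed horoballs is called *horospherically convex*.

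For a unit vector $u\in T_yM$ and $r>0$, let $A_u^r:u^\perp\to u^\perp$ be the Hessian at $y$ of $d(\cdot,\exp_y(-ru))$.

**Proposition 3** ([16, 17]) *As $r\to\infty$, the operators $A_u^r$ decrease to a positive semidefinite operator $A_u$. Along every unit-speed geodesic $\omega$, the field $A(t)=A_{\omega'(t)}$ is smooth and satisfies*
$$A'+A^2+R(\cdot,\omega')\omega'=0. \tag{4}$$

The manifold $M$ is *symmetric* if all the maps $\sigma_z(x)=\exp_z(-\exp_z^{-1}x)$ are isometries. Its *rank* is then the largest dimension of a flat totally geodesic submanifold. The spaces of rank one are, up to scale, the hyperbolic spaces listed in the introduction.

**Proposition 4** ([18]) *Let $M$ be symmetric.*

(i) *The tensor $R$ is parallel. For each $w\in T_xM$ there is a Killing field $W$ with $W(x)=w$ and $\nabla W(x)=0$.*

(ii) *For a unit-speed geodesic $\omega$, the map $\sigma_{\omega(t)}\sigma_{\omega(0)}$ is the transvection along $\omega$ through the distance $2t$.*

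(iii) *If $M$ is nonflat and has rank at least two, then after rescaling it contains a totally geodesic $\mathbb H^2\times\mathbb R$, where $\mathbb H^2$ has curvature $-1$.*

In (iii), one takes the hyperbolic plane of an $\mathfrak{sl}_2(\mathbb R)$ attached to a restricted root, together with a line in the kernel of that root.

The following model treats all spaces of rank one at once.

**Proposition 5** ([19, 20]) *Let $M$ be symmetric of rank one, suitably rescaled, and let $\omega$ be a unit-speed geodesic. There are Euclidean spaces $\mathfrak v,\mathfrak z$, possibly with $\mathfrak z=0$, and a skew bilinear map $[\cdot,\cdot]:\mathfrak v\times\mathfrak v\to\mathfrak z$ satisfying*
$$\langle X,X'\rangle^2+|[X,X']|^2\le|X|^2|X'|^2, \tag{5}$$
*such that $M$ can be identified with $\mathfrak v\times\mathfrak z\times(0,\infty)$ in the following way. The transvection along $\omega$ through the distance $2t$ is $(X,Z,a)\mapsto(e^tX,e^{2t}Z,e^{2t}a)$, and the distance $d$ between $(X,Z,a)$ and $(X',Z',a')$ satisfies*
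$$4aa'\cosh^2\frac d2=\Big(a+a'+\frac14|X-X'|^2\Big)^2+\Big|Z-Z'+\frac12[X,X']\Big|^2. \tag{6}$$

## 3 Main results

In this section $K$ is a nonempty closed convex subset of $M$. Inequality (2) depends on $T$ and $\mu$ only through $w=-\mu Tx$. For $x\in M$ and $w\in T_xM$, put
$$N(y)=P_{y,x}\big(w-\exp_x^{-1}y\big)=P_{y,x}w+\exp_y^{-1}x.$$
The solution set of (2) is
$$S_K(x,w)=\{y\in K:\langle N(y),\exp_y^{-1}q\rangle\le0\ \text{ for all }q\in K\}.$$

**Definition 3** The step is *single-valued on $K$* if $S_K(x,w)$ is a singleton for all $x\in M$ and $w\in T_xM$.

We allow $x\notin K$ because the initial point in [8] is any point of $M$, and because Tseng's correction can leave $K$ even in Euclidean space.

*Remark 1* Suppose that $K\subset\{f\le0\}$, that $y\in K$, and that $f$ is smooth near $y$ with $f(y)=0$. If $N(y)$ is a nonnegative multiple of $\operatorname{grad}f(y)$, then $y\in S_K(x,w)$. This follows by differentiating $f$ along $[y,q]$ for $q\in K$.

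Existence presents no difficulty.

**Lemma 1** *The set $S_K(x,w)$ is nonempty. If $y\in S_K(x,w)$ and $q\in K$, then $d(y,q)\le\|w\|+d(x,q)$.*

*Proof* For such $y$ and $q$ we have $\langle\exp_y^{-1}x,\exp_y^{-1}q\rangle\le\|w\|d(y,q)$. Hence (3) gives $d^2(y,q)\le(\|w\|+d(x,q))\,d(y,q)$.

Now fix $q\in K$ and $\rho>\|w\|+d(x,q)$. Proposition 2 gives a solution $y$ for the set $K\cap B(q,\rho)$, and the estimate places $y$ in the interior of the ball. Every segment from $y$ to a point of $K$ therefore begins in $K\cap B(q,\rho)$. Thus $y\in S_K(x,w)$. □

We next give a sufficient condition for uniqueness. Define the *doubling map* and the *halved set* by
$$\delta_x(z)=\exp_x(2\exp_x^{-1}z)=\sigma_z(x),\qquad K_x=\delta_x^{-1}(K).$$
Thus $K_x$ consists of the midpoints of the segments $[x,y]$ with $y\in K$.

**Theorem 1** *Let $M$ be symmetric, let $x\in M$, and suppose that $K_x$ is convex. Let $w\in T_xM$, and let $W$ be the Killing field of Proposition 4(i). Then $S_K(x,w)=\{\delta_x(z)\}$, where $z$ is the unique point of $K_x$ such that*
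$$\Big\langle\frac12W(z)+\exp_z^{-1}x,\ \exp_z^{-1}q\Big\rangle\le0,\quad\forall q\in K_x. \tag{7}$$

*Proof* Let $z=\exp_xv$ and $y=\delta_x(z)$, and let $Q=(-R(\cdot,v)v)^{1/2}$ on $T_xM$. Since $R$ is parallel, the Jacobi equation gives
$$(d\exp_x)_v=P_{z,x}\frac{\sinh Q}{Q},\qquad(d\exp_x)_{2v}=P_{y,x}\frac{\sinh2Q}{2Q}.$$
It follows that $(d\delta_x)_z=2P_{y,x}(\cosh Q)P_{x,z}$. A Killing field restricts to a Jacobi field along each geodesic, so $W(z)=P_{z,x}(\cosh Q)w$. Since $Qv=0$, we obtain
$$(d\delta_x)_z^*N(y)=2P_{z,x}(\cosh Q)(w-2v)=2W(z)+4\exp_z^{-1}x. \tag{8}$$

Suppose that $y\in S_K(x,w)$ and $q\in K_x$. The curve $c(t)=\delta_x(\exp_z(t\exp_z^{-1}q))$, $0\le t\le1$, lies in $K$. Hence $\langle N(y),\exp_y^{-1}c(t)\rangle\le0$. Dividing by $t$, letting $t\to0$ and using (8) gives (7).

In view of Lemma 1, it remains to show that (7) has at most one solution. Let $z_1,z_2$ be solutions, test each against the other, and add. The terms containing $W$ cancel, because a Killing field has constant inner product with the velocity of a geodesic. By (3), the remaining terms sum to at least $d^2(z_1,z_2)$. Therefore $z_1=z_2$. □

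The next lemma verifies the hypothesis of Theorem 1 in rank one.

**Lemma 2** *Let $M$ be symmetric of rank one and let $K$ be horospherically convex. Then $K_x$ is convex for every $x\in M$.*

*Proof* Fix $p\in M$ and a geodesic $\omega$, and use the normalization and model of Proposition 5. Write $\sigma_{\omega(0)}(x)=(X,Z,a)$ and $p=(X',Z',a')$. By Proposition 4(ii),
$$\delta_x(\omega(t))=\sigma_{\omega(t)}\sigma_{\omega(0)}(X,Z,a)=(e^tX,e^{2t}Z,e^{2t}a).$$
Define vectors in $\mathbb R\oplus\mathfrak z$ by
$$\alpha=\Big(a+\frac{|X|^2}4,\,Z\Big),\quad\beta=\Big(a'+\frac{|X'|^2}4,\,-Z'\Big),\quad\gamma=\frac12\big(-\langle X,X'\rangle,\,[X,X']\big).$$
Then (6) becomes
$$g(t):=4aa'\cosh^2\frac{d(\delta_x(\omega(t)),p)}2=|e^t\alpha+\gamma+e^{-t}\beta|^2.$$
By (5), $|\gamma|\le\frac12|X||X'|<2\sqrt{|\alpha||\beta|}$. Expanding $g$ and using the inequality $2s+6s'\ge8s^{1/4}s'^{3/4}$ for $s,s'\ge0$, we find
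$$
\begin{aligned}
g''-g'&=2|\alpha|^2e^{2t}+6|\beta|^2e^{-2t}+4\langle\beta,\gamma\rangle e^{-t}\\
&\ge4|\beta|e^{-t}\big(2\sqrt{|\alpha||\beta|}-|\gamma|\big)>0.
\end{aligned}
$$
So $e^{-t}g'$ is strictly increasing, and $g'$ can change sign only from negative to positive. Consequently $f=d(\cdot,p)$ satisfies
$$f(\delta_x(\omega(t)))\le\max\{f(\delta_x(\omega(t_0))),\,f(\delta_x(\omega(t_1)))\},\quad t_0\le t\le t_1.$$
This inequality survives the addition of constants and pointwise limits, so it also holds for Busemann functions. Thus the preimages of balls and horoballs under $\delta_x$ are convex, and so are their intersections. □

We turn to necessary conditions, for which we differentiate the parallel transport. Fix $x$. For $\xi\in T_yM$, define the operator $\Omega_x(\xi)$ on $T_yM$ and the vector $E_x\xi\in T_yM$ by
$$\Omega_x(\xi)P_{y,x}v=\nabla_\xi(P_{\cdot,x}v)\quad(v\in T_xM),\qquad E_x\xi=P_{y,x}(d\exp_x^{-1})_y\xi.$$
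The operator $\Omega_x(\xi)$ is linear in $\xi$, and it is skew-symmetric because parallel transport is isometric. Also $\|E_x\|\le1$. Since $E_x$ is invertible everywhere and is the identity at $x$, we have $\det E_x>0$. For a smooth map $a:M\to T_xM$, the product rule reads
$$\nabla_\xi(P_{\cdot,x}a)=\Omega_x(\xi)P_{y,x}a(y)+P_{y,x}\,da(\xi). \tag{9}$$

**Lemma 3** *We have $\nabla_\xi N=\Omega_x(\xi)N-E_x\xi$. If $x=\exp_y(-ru)$ with $r>0$ and $\|u\|=1$, then*
$$\Omega_x(u)=0,\qquad E_xu=u,\qquad\Omega_x(\zeta)u=A_u^r\zeta-\frac1rE_x\zeta\quad(\zeta\perp u). \tag{10}$$

*Proof* The first assertion is (9) with $a=w-\exp_x^{-1}$. The first two identities in (10) follow by differentiating along $[x,y]$. For the third, take $a=\exp_x^{-1}$ in (9). The field being differentiated is the gradient of $\frac12d^2(\cdot,x)$, so $rA_u^r\zeta=r\Omega_x(\zeta)u+E_x\zeta$. □

The following lemma will produce multiple solutions.

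**Lemma 4** *Let $\nu,\xi\in T_yM$ be orthonormal, and suppose that $\langle\Omega_x(\xi)\nu,\xi\rangle>\kappa$. Let $F(z,v,q)$ be defined for $z,q\in M$ and unit vectors $v\in T_zM$, and be smooth near $(y,\nu,y)$. Assume that*
$$F(z,v,z)=0,\qquad\operatorname{grad}_qF(z,v,z)=v,\qquad\operatorname{Hess}_qF(y,\nu,y)(\xi,\xi)=\kappa.$$
*Then there are $w\in T_xM$ and an embedded arc $c:[0,s_0]\to M$ with $c(0)=y$ such that $N\ne0$ along $c$, the field $\hat N=N/\|N\|$ equals $\nu$ at $y$, and the functions $f_s=F(c(s),\hat N(c(s)),\cdot)$ satisfy*
$$f_s(c(t))\le0,\quad\forall s,t\in[0,s_0].$$

*Proof* Take $w=\exp_x^{-1}y+\lambda P_{x,y}\nu$, so that $N(y)=\lambda\nu$. By Lemma 3, for large $\lambda$,
$$\langle\nabla_\xi\hat N,\xi\rangle=\langle\Omega_x(\xi)\nu,\xi\rangle-\frac1\lambda\langle E_x\xi,\xi\rangle>\kappa.$$
Extend $\xi$ near $y$ to a smooth field orthogonal to $\hat N$, and let $c$ be its integral curve through $y$. Put $g(s,t)=f_s(c(t))$. Then $g(s,s)=\partial_tg(s,s)=0$. Differentiating $\langle\hat N,c'\rangle=0$ gives
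$$\partial_t^2g(0,0)=\kappa+\langle\nu,\nabla_{c'}c'(0)\rangle=\kappa-\langle\nabla_\xi\hat N,\xi\rangle<0.$$
Hence $\partial_t^2g<0$ on $[0,s_0]^2$ for small $s_0$, and Taylor's formula gives $g\le0$ there. □

Consider now the condition
$$\langle\Omega_x(\xi)\nu,\xi\rangle\le\langle A_\nu\xi,\xi\rangle\quad\text{for all }x,y\in M\text{ and all orthonormal }\nu,\xi\in T_yM. \tag{11}$$

*Remark 2* Suppose that (11) fails for some $x,y,\nu,\xi$. Then $x\ne y$, since $\Omega_x$ vanishes at $x$. By Proposition 3, for large $\rho$ we may apply Lemma 4 with
$$F(z,v,q)=d(q,\exp_z(-\rho v))-\rho,\qquad\kappa=\langle A_\nu^\rho\xi,\xi\rangle.$$
Each set $B_s=\{f_s\le0\}$ is a ball containing the arc $c$. By Remark 1, for $0<s\le s_0$ both $c(0)$ and $c(s)$ belong to $S_{B_0\cap B_s}(x,w)$.

**Lemma 5** *If (11) holds, then $M$ is Euclidean or symmetric of rank one.*

*Proof* Fix orthonormal vectors $e,e'\in T_yM$, and put
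$$u_\phi=e\cos\phi+e'\sin\phi,\qquad\zeta_\phi=u_{\phi+\pi/2},\qquad k(\phi)=\langle A_{u_\phi}\zeta_\phi,\zeta_\phi\rangle.$$
Let $|\phi-\psi|<\pi/2$ and $x=\exp_y(-ru_\phi)$. Since $\Omega_x(u_\phi)=0$, we have $\Omega_x(\zeta_\psi)=\cos(\phi-\psi)\,\Omega_x(\zeta_\phi)$. A skew bilinear form takes the same value on all positively oriented orthonormal bases of a plane. Therefore (11) and (10) give
$$
\begin{aligned}
k(\psi)&\ge\langle\Omega_x(\zeta_\psi)u_\psi,\zeta_\psi\rangle=\cos(\phi-\psi)\,\langle\Omega_x(\zeta_\phi)u_\phi,\zeta_\phi\rangle\\
&\ge\cos(\phi-\psi)\Big(k(\phi)-\frac1r\Big).
\end{aligned}
$$
Letting $r\to\infty$, we obtain $k(\psi)\ge\cos(\phi-\psi)k(\phi)$.

For arbitrary $\phi,\psi$, divide the interval between them into $j$ equal parts. For large $j$ this gives $k(\psi)\ge\cos^j((\phi-\psi)/j)\,k(\phi)$, and the factor tends to $1$. Hence $k$ is constant. Comparing the angles $0$, $\pi$ and $\pi/2$ in every plane yields
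$$A_{-u}=A_u,\qquad\langle A_u\zeta,\zeta\rangle=\langle A_\zeta u,u\rangle\quad\text{for orthonormal }u,\zeta. \tag{12}$$

Apply (4) to a geodesic $\omega$ and to its reverse. By the first identity in (12), the second equation reads $-A'+A^2+R(\cdot,\omega')\omega'=0$. It follows that
$$A'=0,\qquad R(\cdot,\omega')\omega'=-A^2.$$
Thus the Jacobi equation has constant coefficients in a parallel frame. Every Jacobi field with $J(0)=0$ then satisfies $\|J(-t)\|=\|J(t)\|$, which says that each $\sigma_z$ is an isometry. So $M$ is symmetric, and $A_u=(-R(\cdot,u)u)^{1/2}$.

Suppose that $M$ is nonflat and of rank at least two. In the submanifold $\mathbb H^2\times\mathbb R$ of Proposition 4(iii), choose an orthonormal frame $e_1,e_2,e_3$ with $e_3$ tangent to $\mathbb R$. For $u=(e_1+e_3)/\sqrt2$ and $\zeta=e_2$,
$$\langle A_u\zeta,\zeta\rangle=\frac1{\sqrt2},\qquad\langle A_\zeta u,u\rangle=\frac12.$$
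This contradicts (12). □

Two more lemmas deal with a single ball. For $y\in\partial B(p,\rho)$, let $\nu$ be the outer unit normal and $\Pi$ the orthogonal projection onto $\nu^\perp$. For $\lambda>0$, define $L:\nu^\perp\to\nu^\perp$ by
$$L\xi=\Pi\big(E_x\xi+\lambda(A_\nu^\rho\xi-\Omega_x(\xi)\nu)\big). \tag{13}$$

**Lemma 6** *If $\det L<0$ for some $(y,\lambda)$, then for some $w\in T_xM$ the field $N$ is a positive multiple of $\nu$ at two distinct points of $\partial B(p,\rho)$. Both points belong to $S_{B(p,\rho)}(x,w)$.*

*Proof* On the connected manifold $\partial B(p,\rho)\times(0,\infty)$, define
$$\Phi(y,\lambda)=\exp_x^{-1}y+\lambda P_{x,y}\nu(y)\in T_xM.$$
The equation $\Phi(y,\lambda)=w$ means that $N(y)=\lambda\nu(y)$. By Remark 1, it suffices to show that $\Phi$ is not injective.

By (9),
$$P_{y,x}d\Phi(\xi,0)=E_x\xi+\lambda(A_\nu^\rho\xi-\Omega_x(\xi)\nu),\qquad P_{y,x}d\Phi(0,1)=\nu.$$
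With the natural orientations, the Jacobian of $\Phi$ is therefore $\det L$. Choose a boundary point $y$ with $p\in[x,y]$. There $E_x\nu=\nu$, so $\det L\to\det E_x>0$ as $\lambda\to0$. Thus the Jacobian takes both signs. A continuous injection between connected oriented manifolds of equal dimension has constant local degree, so $\Phi$ is not injective. □

**Lemma 7** *Let $M$ be a nonflat symmetric space of rank at least two. Then there are a closed ball $B$, a point $x\in B$ and $w\in T_xM$ such that $S_B(x,w)$ has at least two points.*

*Proof* The conclusion of Lemma 6 passes from a complete totally geodesic submanifold to $M$, since the fields $N$ and $\nu$ agree along the submanifold. It is also unaffected by rescaling. We may therefore assume that $M=\mathbb H^2\times\mathbb R$.

Fix $y_1\in\mathbb H^2$ and an orthonormal basis $u,\zeta$ at $y_1$. Put
$$x_1=\exp_{y_1}(-ru),\qquad\nu_1=\frac12u+\frac{\sqrt3}2\zeta,\qquad p_1=\exp_{y_1}(-5\nu_1).$$
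The Hessian $H$ of $\frac12d^2(\cdot,p_1)$ at $y_1$ has eigenvalue $1$ on $\nu_1$ and $5\coth5$ on $\nu_1^\perp$. By (10),
$$E_{x_1}u=u,\quad E_{x_1}\zeta=\frac r{\sinh r}\zeta,\quad\Omega_{x_1}(u)=0,\quad\Omega_{x_1}(\zeta)u=\tanh\Big(\frac r2\Big)\zeta.$$
For $\theta>0$, let $L_1\xi=E_{x_1}\xi+\theta(H\xi-5\Omega_{x_1}(\xi)\nu_1)$ on $T_{y_1}\mathbb H^2$. Computing in the basis $u,\zeta$ gives
$$\lim_{r\to\infty}\det L_1=\theta\Big(\frac34+\frac54\coth5-\frac52\Big)+O(\theta^2).$$
The coefficient of $\theta$ is negative. Fix $\theta$ and then $r$ so that $\det L_1<0$.

In the product, take $x=(x_1,0)$, $p=(p_1,0)$, $y=(y_1,h)$, $\rho=\sqrt{25+h^2}$ and $\lambda=\theta\rho$. Then $\nu=(5\nu_1,h)/\rho$, and (13) becomes
$$L=\Pi\circ\big(L_1\oplus(1+\theta)\big)\big|_{\nu^\perp}.$$
As $h\to\infty$, the plane $\nu^\perp$ tends to $T_{y_1}\mathbb H^2$. For large $h$ we thus have $\det L<0$, and also $d(x,p)\le r+5<\rho$. Lemma 6 completes the proof. □

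We can now prove the main result.

**Theorem 2** *For an Hadamard manifold $M$ of finite dimension at least two, the following are equivalent:*

(i) *The step is single-valued on every nonempty intersection of two closed balls.*

(ii) *The step is single-valued on every horospherically convex set.*

(iii) *$M$ is Euclidean or symmetric of rank one.*

*If $M$ is symmetric or $\dim M=2$, these are also equivalent to:*

(iv) *The step is single-valued on every closed ball.*

*Proof* Assume (iii). In Euclidean space, $S_K(x,w)=\{\pi_K(x+w)\}$. In rank one, Lemma 2 and Theorem 1 apply. Hence (ii) holds, and (ii) clearly implies (i) and (iv). By Remark 2, (i) implies (11), and Lemma 5 then gives (iii).

Finally, assume (iv). If $M$ is symmetric, (iii) follows from Lemma 7. If $\dim M=2$, then $\nu^\perp$ is spanned by a unit vector $\xi$, and Lemma 6 gives $\langle L\xi,\xi\rangle\ge0$ for all choices of the data. Divide by $\lambda$, and let $\lambda\to\infty$ and then $\rho\to\infty$, with $x,y,\nu$ fixed. This yields (11), and Lemma 5 applies again. □

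The algorithms in [8] assume that (1) has a solution and that $T$ is pseudomonotone and $\Gamma$-Lipschitz. The first of them also requires $\mu\Gamma<1$. To see that these conditions do not restore uniqueness, we need one more lemma. For $x\ne y$, let $U_\eta=\{q:d(q,[x,y])\le\eta\}$, which is compact and convex.

**Lemma 8** *Given $x\ne y$, $w\in T_xM$ and $\varepsilon>0$, there is a smooth vector field $T$ on $M$ with $Tx=-w$ that is strongly monotone and $\varepsilon$-Lipschitz on $U_\eta$ for all small $\eta>0$.*

*Proof* Extend $-w$ by parallel transport along the complete geodesic through $x$ and $y$, and then along the geodesics normal to it. The normal exponential map is a diffeomorphism, so this defines a smooth field $V$. By construction, $\nabla V=0$ on $[x,y]$.

Let $C$ bound the Hessian of $\frac12d^2(\cdot,x)$ on $U_1$. Put $b=\varepsilon/(C+1)$ and $Tq=V(q)-b\exp_q^{-1}x$. For small $\eta$ we have $\|\nabla V\|\le b/2$ on $U_\eta$. On this set,
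$$\langle\nabla_\xi T,\xi\rangle\ge\frac b2\|\xi\|^2,\qquad\|\nabla T\|\le\varepsilon.$$
Integrating along geodesics gives both assertions. □

**Theorem 3** *Let $\varepsilon>0$ and $\mu=1$.*

(i) *If $M$ is nonflat, there are a compact convex set $K$, a point $x\in K$ and a smooth field $T$, strongly monotone and $\varepsilon$-Lipschitz on $K$, such that the solution set of (2) contains an arc.*

(ii) *If $M$ is neither Euclidean nor symmetric of rank one, there are an intersection $K$ of three closed balls, a point $x\in M$ and a smooth field $T$, strongly monotone and $\varepsilon$-Lipschitz on a compact convex set containing $K\cup\{x\}$, such that (2) has at least two solutions.*

*In both cases (1) has a solution. In particular, the step is single-valued on every nonempty closed convex set if and only if $M$ is Euclidean.*

*Proof* (i) Choose orthonormal $\nu,\xi\in T_yM$ spanning a plane of negative curvature, and let $x=\exp_y(-r\nu)$. Let $J$ be the Jacobi field along the unit-speed geodesic from $x$ to $y$ with $J(0)=0$ and $J(r)=\xi$. In a parallel frame, (10) reads
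$$\Omega_x(\xi)\nu=J'(r)-J'(0)=\int_0^rJ''(t)\,dt.$$
Since $J(t)=(t/r)\xi+O(r^2)$, the Jacobi equation gives
$$\langle\Omega_x(\xi)\nu,\xi\rangle=-\frac r2\langle R(\xi,\nu)\nu,\xi\rangle+O(r^2).$$
Fix $r$ so that this number is positive, and choose $\kappa>0$ smaller than both it and $1/r$. Apply Lemma 4 with
$$F(z,v,q)=\langle v,\exp_z^{-1}q\rangle+\frac\kappa2d^2(z,q),$$
whose Hessian at $q=z$ is $\kappa I$. This gives $w$, the arc $c$ and the functions $f_s$. Let $T$ be the field of Lemma 8.

After decreasing $s_0$, all the $f_s$ are convex on a fixed open ball $D$ about $y$. Moreover,
$$f_0(\exp_y(-t\nu))=-t+\frac\kappa2t^2<0,\quad0<t\le r.$$
By compactness, we can choose $\eta$ and then $s_0$ so small that Lemma 8 applies, the arc lies in $U_\eta$, and every $f_s$ is negative at $x$ and on $U_\eta\setminus D$. Define
$$K=\{q\in U_\eta:f_s(q)\le0\ \text{ for all }s\in[0,s_0]\}.$$
This set is compact and contains $x$ and the arc.

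To see that $K$ is convex, take a segment with endpoints in $K$. It lies in $U_\eta$. If some $f_s$ were positive on it, there would be a subsegment with $f_s>0$ in its interior and $f_s=0$ at its ends. That subsegment lies in $D$, where $f_s$ is convex, which is a contradiction. By Remark 1, every $c(s)$ solves (2).

(ii) By Lemma 5, condition (11) fails. Take $x,y,w,c$ and the balls $B_s$ from Remark 2, and take $T,\eta$ from Lemma 8. Choose $s\in(0,s_0]$ with $c(s)\in B(y,\eta)$, and put
$$K=B_0\cap B_s\cap B(y,\eta)\subset U_\eta.$$
Then $c(0)$ and $c(s)$ solve (2).

The solvability of (1) follows from Proposition 2. □

*Remark 3* For a fixed $x\in K$, short steps are single-valued in every Hadamard manifold. By Lemma 1, all solutions lie in $B(x,\|w\|)$. On this ball,
$$-\langle\nabla_\xi N,\xi\rangle\ge\big(1-\|w\|\sup\|\Omega_x\|\big)\|\xi\|^2.$$
For small $\|w\|$ the field $-N$ is therefore strongly monotone there, and the solution is unique. Theorem 3 shows that "short" cannot be expressed through $\mu\Gamma$ alone.

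## 4 Numerical examples

The first example shows that, in the hyperbolic plane, horocycles are the exact borderline among boundaries of constant geodesic curvature. The numbers are rounded values of closed formulas.

*Example 1* Let $M$ be the Poincaré disc of curvature $-1$ and let $x=0$. Identify $T_0M$ isometrically with $\mathbb R^2$, preserving directions. Parallel transport from $0$ preserves Euclidean directions, and
$$\exp_0^{-1}y=\ell(|y|)\,y,\qquad\ell(s)=\frac{2\operatorname{artanh}s}{s}.$$
For $0\le k<a<1$, put $\varrho=(1-a^2)/(2(a-k))$ and $c=a+\varrho$. Let $K$ be the unit disc with the open Euclidean disc of center $(c,0)$ and radius $\varrho$ removed. Then $K$ is convex, contains $x$, and is bounded by a curve of constant geodesic curvature $k$. For $k=0$ it is a half-plane.

Choose $s\in(a,1)$ and $w=(c\,\ell(s),0)$. The two boundary points of Euclidean norm $s$ are
$$y^\pm=\Big(h,\ \pm\sqrt{s^2-h^2}\Big),\qquad h=\frac{s^2+c^2-\varrho^2}{2c}.$$
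At these points $w-\exp_0^{-1}y^\pm=\ell(s)\big((c,0)-y^\pm\big)$, which is an outer normal direction. The vector $w-\exp_0^{-1}(a,0)$ is also an outer normal direction, because $c\,\ell(s)>a\,\ell(a)$. Hence (2) has at least three solutions, as illustrated in Table 1.

**Table 1** Three solutions of one step in Example 1

| $k$ | $a$ | $s$ | $\Vert w\Vert$ | Solution on the axis | Further solutions |
|---|---|---|---|---|---|
| 0 | 0.50 | 0.80 | 3.4332 | $(0.50,\,0)$ | $(0.6560,\,\pm0.4579)$ |
| 0.5 | 0.75 | 0.80 | 4.4631 | $(0.75,\,0)$ | $(0.7738,\,\pm0.2029)$ |
| 0.8 | 0.90 | 0.95 | 7.1343 | $(0.90,\,0)$ | $(0.9250,\,\pm0.2165)$ |

A convex region whose boundary has constant curvature $k\ge1$ is a horoball or a ball, and there the step is single-valued by Theorem 2.

*Example 2* Let $M$ be the space of positive definite $m\times m$ matrices, $m\ge2$, with the affine-invariant metric. It is nonflat and symmetric of rank $m$. By Lemma 7, the step is multivalued on some ball, with a feasible base point.

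Theorem 1 still applies to particular data. For $x=I$ we have $\delta_x(Z)=Z^2$. If $K=\{Y:\alpha I\preceq Y\preceq\beta I\}$ with $0<\alpha\le\beta$, then $K_x=\{Z:\sqrt\alpha\,I\preceq Z\preceq\sqrt\beta\,I\}$ is convex. So $S_K(I,w)$ is a singleton for every $w$.

## 5 Conclusions

The implicit step (2) always has a solution. For arbitrary base points and vectors, it is single-valued on all closed convex sets exactly in Euclidean space, and on all intersections of two balls exactly in Euclidean and rank-one symmetric spaces. We do not know whether one ball suffices for this characterization among all Hadamard manifolds, or whether the base point can be restricted to $K$.

Our results concern the definition of the iterates, and we make no claim about their convergence. In particular, we have not used [8, Remark 2] or the results based on it. Applied to a vector and its negative, that inequality makes $\exp_x$ an isometry, so it holds in full only when $M$ is flat.
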